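\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rm}{\mathfrak{R}_{\rm m}}
\newcommand{\Rf}{\mathfrak{R}_{\rm f}}

\begin{document}

\title{Self-Fulfilling Outbreaks and Explosive Transitions in a\\ Dynamic Social Distancing Game on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dynamic social distancing game for a multi-type SIR epidemic on the configuration model. Individuals are warned before each infectious contact, choose a costly level of protection for it, and take into account the contacts still to come. For general degrees, and any information that includes the number of contacts so far, we bound the outcome of all approximate Nash equilibria by two solutions of a scalar fixed point equation. We also identify the threshold above which some approximate equilibrium has a major outbreak.

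Our main result concerns the exact equilibrium, which is unique when the state of the epidemic is public. For bounded degrees and finitely many types, we give an explicit condition under which its transition is explosive: a single case causes a major outbreak with positive probability even when the reproduction number of myopic individuals is slightly below one. For $d$-regular graphs with a common quadratic cost the condition is sharp. The vaccination threshold computed from that reproduction number is correct if and only if protection at an isolated exposure divides transmission by at most $\sqrt{(3d-5)/(d-1)}$. A lump sum paid at repeated exposures restores this threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether an outbreak can be stopped without compulsion depends on what people do when they learn that they are at risk. A natural way to include this in a network model is to work out how much an exposed person will protect herself, to put the reduced transmission probability into the reproduction number, and to vaccinate until that number is below one. This calculation treats each exposure in isolation. But protection is worth less to somebody who expects to be exposed again, and how often she will be exposed depends on the protection of everybody else. We show that this feedback can move the epidemic threshold and change its nature.

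Amini and Minca \cite{AM} analysed a distancing game on random graphs with given degrees, in which each individual chooses once, before the epidemic. They reduced the equilibrium to a fixed point for one number, the network immunity. They left open the dynamic game, the relation with equilibria of the finite network, and the response of distancing to vaccination. We take up these questions in one dynamic version of their model. We keep their network and their clock, which counts infectious contacts, and we let individuals decide anew at each contact. Three modelling choices differ from theirs. An individual is warned before a contact and pays for protection contact by contact. Her activity level ranges over an interval. Her loss from infection does not depend on the size of the epidemic.

Our first results describe approximate equilibria, with no second moment assumption on the degrees. Although individuals look ahead, the limit problem is again a scalar fixed point. It can have several solutions, and two of them bound the outcome of every approximate equilibrium (Theorem~\ref{thm:main}). With few initial cases there are two reproduction numbers $\Rm\le\Rf$ (Theorem~\ref{thm:thresholds}). The first is that of myopic individuals, and myopic play is an approximate equilibrium that contains the epidemic when $\Rm<1$. The second is the threshold for the existence of an approximate equilibrium with a major outbreak. When $\Rm<1<\Rf$, an outbreak can be self-fulfilling.

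One might hope that such an outbreak is only a failure to coordinate, and that good information removes it. Our main result shows that this is false. With public information the finite game has exactly one Nash equilibrium. For bounded degrees and finitely many types, and under an explicit condition at $\Rm=1$, this equilibrium has major outbreaks for an open set of populations with $\Rm<1$ (Theorem~\ref{thm:explosive}). For a common quadratic cost the condition holds for every bounded degree distribution as soon as myopic protection divides transmission by $\sqrt3$ or more. On regular graphs we find the exact constant and prove the converse (Theorem~\ref{thm:regular}). In the explosive case we prove that the threshold moves, but we do not determine its new location.

The reason for the shift is a chain of beliefs. With enough cases, an outbreak is nearly certain. With slightly fewer, it may arise by chance, so individuals protect themselves less and make it more likely. Backward induction carries this effect down to a single case. It is driven by fluctuations of order one, so the fluid limit does not detect it.

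\paragraph{Related literature.}
Limit theorems for SIR epidemics on the configuration model without decisions are proved in \cite{JLW}. Dynamic distancing games with homogeneous mixing are studied in \cite{Reluga,EHT}. On networks, the closest work that we know is by Bremaud, Giraud and Ullmo \cite{BGU}. They solve a mean field game numerically in a pairwise approximation, and observe that individuals make little effort while the end of the epidemic is far away. A daily game with local information is considered in \cite{LKP}. Rigorous results for dynamic games on sparse graphs are available for linear-quadratic models \cite{LS} and under a contraction condition \cite{NT}.

The fatalism behind our results is well known in economics, in theory \cite{Kremer,Auld} and in experiments \cite{Akesson}. Chang, Martinez and Velasco \cite{CMV} find that expectations can produce multiple equilibria in a macroeconomic epidemic model. Discontinuous transitions are known for prescribed behaviour, such as rewiring \cite{BB} and quarantine fatigue \cite{Valdez}. Here behaviour is optimal, and it responds to future exposures.

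Selection among mean field equilibria by finite games is studied in \cite{CDFP,DJS}, for a two-state model and for controlled diffusions respectively. Those results do not cover a sparse network or an epidemic started by one individual. Bounds by extremal equilibria are familiar from games with complementarities \cite{MR}, and the idea that noise propagates beliefs from a region where behaviour is forced appears in \cite{FP}. Our fluid estimates use the random ordering of half-edges of \cite{JL}.

\paragraph{Outline.}
Section~\ref{sec:model} defines the game and describes its approximate equilibria. Section~\ref{sec:exact} treats the exact equilibrium, vaccination and compensation. The proofs are in Section~\ref{sec:proofs}, and rely on estimates established in Section~\ref{sec:general}. Section~\ref{sec:conclusion} lists open questions.

\section{Model and final outcome of the dynamic game}\label{sec:model}

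\subsection{Random networks and exposures}

Individual $i\in[n]$ has $d_i$ half-edges and a type in a countable set $\cT$. The total $N=\sum_i d_i$ is even. Initially each individual is susceptible, infected or removed. Vaccinated individuals count as removed. A \emph{class} is a pair $(t,d)$ with $t\in\cT$ and $d\ge1$. Let $p^{(n)}_{t,d}$, $p^{(n)}_I$ and $p^{(n)}_R$ be the fractions of half-edges initially held by susceptibles of class $(t,d)$, by infected individuals and by removed individuals. We assume throughout:
\begin{itemize}
\item[$(C)$] $N/n\to\lambda\in(0,\infty)$ and $p_I^{(n)}>0$. The vector $p^{(n)}$ converges coordinatewise to a probability vector $p$ with $\sum_{t,d}p_{t,d}>0$.
\end{itemize}

As in \cite[Section~5]{AM}, the configuration multigraph is revealed as the epidemic spreads. A half-edge is \emph{free} until it is paired. A free half-edge of an infected individual is \emph{infectious}. At each step one infectious half-edge is paired with a uniformly chosen other free half-edge. If the latter belongs to a susceptible individual, she is \emph{exposed}. If her type is $t$, she then chooses $q$ in a compact interval $A_t$, pays $c_t(q)$, and with probability $q$ becomes infected and loses $\ell_t$. In the notation of \cite{AM}, $q=1-e^{-\beta}$.

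We assume that $A_t\subseteq[0,\bar q]$ and $0<\ell_t\le L$, for constants $\bar q<1$ and $L<\infty$. Each $c_t$ is continuous, nonnegative and strictly convex, and vanishes at $\max A_t$. The interval $A_t$ may be a single point.

Let $I_k$ be the number of infectious half-edges after $k$ steps. The epidemic ends at $\tau=\min\{k:I_k=0\}$. The \emph{level} of step $k$ and the final \emph{network immunity} are
\[
x_k=\sqrt{1-2k/N},\qquad X_n=x_\tau .
\]
Suppose that $p_I=0$. We say that the epidemic is \emph{contained} if $X_n\to1$ in probability. We say that there is a \emph{major outbreak} if $\liminf\PP(X_n\le y)>0$ for some $y<1$. There are at most $\tau$ new infections, and the infected individuals hold at least $\tau$ half-edges. By $(C)$, the first case therefore means $o_p(n)$ infections. The second means that a positive fraction of the population is infected, with probability bounded away from zero.

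\subsection{The game}

An independent random element $\omega$ carries any further randomness. The \emph{history} $\cF_k$ consists of $\omega$, the first $k$ pairings and the resulting infections. It does not record the chosen values of $q$. The infectious half-edge used at each step is any fixed function of the history. For example, each link may carry one meeting, which takes place after a random delay in calendar time.

An exposed individual observes a signal, which is a fixed function of the history and of the current pairing. We only require that it contain the number of the current step and her own earlier signals. The initial data are common knowledge. A strategy maps signals to $A_t$.

Each individual minimises her expected total cost, including the loss from infection. Her \emph{regret} $r_i$ is the supremum of what she can save by a unilateral deviation. A Nash equilibrium has $r_i=0$ for all $i$. A sequence of profiles is an \emph{asymptotic Nash equilibrium} if
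\[
\sum_i r_i=o(\EE\tau).
\]
We measure regret per contact because, in a contained epidemic, regret per individual is small whatever the few exposed individuals do.

For $0\le D\le\ell_t$ put
\[
H_t(D)=\min_{q\in A_t}\{c_t(q)+qD\},
\]
and let $Q_t(D)$ be the minimiser. Then $Q_t$ is continuous and nonincreasing, $H_t$ is nondecreasing and $1$-Lipschitz, and $H_t(0)=0$. An individual who expects further costs $v$ if she escapes infection chooses $Q_t(\ell_t-v)$. Her expected cost is then
\[
B_t(v)=v+H_t(\ell_t-v),
\]
and $B_t$ is a nondecreasing map of $[0,\ell_t]$ into itself. The \emph{myopic} choice is $q_t^*=Q_t(\ell_t)$, and the cost of an isolated exposure is $H_t^*=H_t(\ell_t)$.

\subsection{Asymptotic Nash equilibrium analysis}

Suppose that the epidemic is at level $x$ and is known to end at level $y$. In the limit, each free half-edge of a susceptible individual is reached at an independent level that is uniform on $(0,x)$, provided that this level exceeds $y$. Her optimal further cost with $j$ free half-edges should thus be $V_{t,j}(y/x)$, where $V_{t,0}=0$, $V_{t,j}(z)=0$ for $z\ge1$, and
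\begin{equation}\label{eq:V}
V_{t,j}(z)=\int_z^1 jw^{j-1}B_t\big(V_{t,j-1}(z/w)\big)\,dw,\qquad 0<z\le1 .
\end{equation}
The weight $jw^{j-1}$ is the density of the largest of $j$ uniform variables. By induction, $V_{t,j}(z)$ is continuous and nonincreasing in $z$, nondecreasing in $j$, and
\begin{equation}\label{eq:Vbound}
0\le V_{t,j}(z)\le\min\{\ell_t,\ jH_t^*(1-z)\},\qquad 0<z\le 1.
\end{equation}

For $y\in(0,1]$, the \emph{$y$-rule} prescribes
\[
q^y_{t,j}(x)=Q_t\big(\ell_t-V_{t,j}(y/x)\big)
\]
at an exposure at level $x$ that leaves $j$ free half-edges. It prescribes $q^*_t$ for $x\le y$, so the $1$-rule is myopic play. Let $\xi_1>\dots>\xi_{d-1}$ be ordered independent uniform variables on $(0,1)$, and define
\begin{equation}\label{eq:f}
\varphi_{t,d}(x,y)=\EE\prod_{l:\,\xi_l>x}\big(1-q^y_{t,d-l}(\xi_l)\big),\qquad
f(x,y)=p_R+\sum_{t,d}p_{t,d}\,\varphi_{t,d}(x,y).
\end{equation}
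We can read $f(x,y)$ as the probability that a neighbour is uninfected at level $x$ when everybody expects final immunity $y$. The function $f$ is continuous and nondecreasing in both variables, and
\[
0<a_0:=\sum_{t,d}p_{t,d}(1-\bar q)^d\le f\le1 .
\]
If each $A_t$ is a single point, $f$ does not depend on $y$ and is the function in \cite[Theorem~2.1]{AM}. Set
\[
\overline x=\max\{y:f(y,y)=y\},\qquad
\underline x=\min\{y: f(x,y)\le x\ \text{for all }x\in[y,1]\}.
\]
Monotonicity gives $\underline x\le\overline x$. Also $f(\underline x,\underline x)=\underline x$, since otherwise a slightly smaller $y$ would be admissible. Finally, let
\[
\rho(y)=\sum_{t,d}(d-1)p_{t,d}\,q^y_{t,d-1}(1)\in[0,\infty]
\]
be the initial reproduction number under the $y$-rule.

\begin{theorem}\label{thm:main}
The following hold for every choice of signals as above.
\begin{itemize}
\item[(i)] If $\sum_ir_i=o(N)$, then $\underline x-o_p(1)\le X_n\le\overline x+o_p(1)$. In particular this holds in every asymptotic Nash equilibrium.
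\item[(ii)] Let $y<1$ satisfy $f(y,y)=y$ and $f(x,y)<x$ for $y<x<1$. If $p_I=0$, assume also that $\rho(y)>1$. Then the $y$-rule is an asymptotic Nash equilibrium. Under it, the distance from $X_n$ to $\{y,1\}$ tends to zero in probability. The probability of ending near $y$ is bounded away from zero, and it tends to one if $I_0\to\infty$.
\end{itemize}
\end{theorem}

When $p_I>0$, part (ii) always applies to $\overline x$. It applies to $\underline x$ unless $f(\cdot,\underline x)$ touches the diagonal inside $(\underline x,1)$. Apart from such a tangency, both bounds in (i) are then attained.

Vaccination moves mass from the $p_{t,d}$ to $p_R$. This raises $f$, hence $\underline x$ and $\overline x$, and the corresponding rules become more cautious. At these two extremes a perfect vaccine therefore creates no moral hazard.

When $p_I=0$, define the myopic and the fatalistic reproduction numbers
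\[
\Rm=\sum_{t,d}(d-1)p_{t,d}\,q_t^*,\qquad
\Rf=\sup_{0<y<1}\ \inf_{y\le x<1}\frac{1-f(x,y)}{1-x}.
\]
Using $f(x,y)\le f(x,1)$ and letting $y\to1$, we see that $\Rm\le\Rf$.

\begin{theorem}\label{thm:thresholds}
Let $p_I=0$. The following hold for every choice of signals as above.
\begin{itemize}
\item[(i)] If $\Rm>1$, every sequence of Nash equilibria has a major outbreak.
\item[(ii)] If $\Rm<1$, myopic play is an asymptotic Nash equilibrium and contains the epidemic.
\item[(iii)] If $\Rf<1$, every asymptotic Nash equilibrium contains the epidemic.
\item[(iv)] If $\Rf>1$, some asymptotic Nash equilibrium has a major outbreak.
\end{itemize}
\end{theorem}

\section{The exact equilibrium and its epidemic threshold}\label{sec:exact}

The \emph{state} consists of the number of infectious half-edges, the number of free half-edges of removed individuals, and the number of susceptibles of each type with each number of free half-edges. We say that information is \emph{public} if every signal contains the current state.

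\begin{proposition}\label{prop:unique}
With public information, the game has a unique Nash equilibrium for every $n$, up to histories of probability zero. The choice of an exposed individual depends only on the state, her type and her number of free half-edges.
\end{proposition}

\subsection{Explosive transitions}

We now state the main result. We write $f_p$ and $\Rm(p)$ to show the dependence on the population.

\begin{theorem}\label{thm:explosive}
Let information be public, $\cT$ finite and all degrees at most $K$. Let $p^\circ$ satisfy $p_I^\circ=0$ and $\Rm(p^\circ)=1$, and suppose that for some $y\in(0,1)$,
\begin{equation}\label{eq:jump}
f_{p^\circ}(x,x)<x\qquad\text{for all }x\in[y,1).
\end{equation}
Then there are $\eta,c>0$ such that, whenever $\|p-p^\circ\|_1<\eta$, the unique Nash equilibrium satisfies
\[
\liminf_{n\to\infty}\PP(X_n\le y)\ge c .
\]
This holds even if $I_0=1$, and the probability tends to one if $I_0\to\infty$.

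If each $Q_t$ has a left derivative $-\chi_t$ at $\ell_t$, then \eqref{eq:jump} holds for some $y$ provided that
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{t,d}(d-1)p^\circ_{t,d}\Big[(d-1)\chi_tH_t^*-(d-2)(q_t^*)^2\Big]>0 .
\end{equation}
\end{theorem}

Every neighbourhood of $p^\circ$ contains populations with $p_I=0$ and $\Rm<1$, obtained for instance by vaccinating a few more individuals. For these, myopic play has vanishing regret per contact and contains the epidemic, while the only exact equilibrium does not contain it. The lower bounds on the size and on the probability of the outbreak are uniform across $\Rm=1$.

The first term in \eqref{eq:Delta} measures the protection given up in anticipation of later exposures. The second measures the usual depletion of susceptibles.

The next examples show that the gap below $\Rm=1$ can be as large as possible, and that $\Rf$ does not give the exact threshold either.

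\begin{proposition}\label{prop:examples}
Consider $3$-regular graphs with one type, one initial case, no removed individuals and public information.
\begin{itemize}
\item[(i)] For every $r\in(0,1)$ there are a cost and a loss with $\Rm=r$ for which the unique equilibrium has a major outbreak.
\item[(ii)] There are a cost and a loss with $\Rf>1$ for which, for large $n$, the unique equilibrium has no new infection.
\end{itemize}
\end{proposition}

\subsection{Vaccination in regular homogeneous networks}

Consider one type, with the quadratic cost
\begin{equation}\label{eq:quad}
A=[0,\bar q],\qquad c(q)=\tfrac12(\bar q-q)^2,\qquad 0<\ell<\bar q .
\end{equation}
Then $Q(D)=\bar q-D$, so that $q^*=\bar q-\ell$, $\chi=1$ and $H^*=(\bar q^2-(q^*)^2)/2$. The ratio $\bar q/q^*$ is the factor by which myopic protection divides transmission. If $\bar q/q^*\ge\sqrt3$, then $H^*\ge(q^*)^2$, and \eqref{eq:Delta} holds for every critical population with bounded degrees. On regular graphs the criterion is also necessary.

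\begin{theorem}\label{thm:regular}
Consider $d$-regular graphs with the cost \eqref{eq:quad}, $p_I=0$, and a vaccinated fraction $\nu\in[0,1)$. Assume that $(d-1)q^*>1$, and let $\nu_c=1-1/((d-1)q^*)$ be the coverage at which $\Rm=1$.
\begin{itemize}
\item[(i)] If $(\bar q/q^*)^2\le(3d-5)/(d-1)$, then for $\nu\ge\nu_c$ every asymptotic Nash equilibrium contains the epidemic. Moreover $\underline x\to1$ as $\nu\uparrow\nu_c$.
\item[(ii)] If $(\bar q/q^*)^2>(3d-5)/(d-1)$, there are $y<1$ and $\eta,c>0$ such that, for $|\nu-\nu_c|<\eta$, the unique Nash equilibrium with public information has $\liminf\PP(X_n\le y)\ge c$.
\end{itemize}
\end{theorem}

For $\nu<\nu_c$ the exact equilibrium has a major outbreak by Theorem~\ref{thm:thresholds}(i). So $\nu_c$ is its vaccination threshold precisely in case (i), and the transition is then continuous.

\subsection{Compensation for repeated exposures}

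\begin{proposition}\label{prop:insurance}
Suppose that an individual of type $t$ receives $H_t^*$ at each exposure after her first, whatever she chooses. For every choice of signals, myopic play is then a dominant strategy, and it is played almost surely in every Nash equilibrium. If $p_I=0$ and $\Rm<1$, the epidemic is contained and the expected total payment is $o(\EE\tau)$. This payment is $O(1/n)$ if in addition $\cT$ is finite and the degrees and $I_0$ are bounded.
\end{proposition}

Thus, for a single initial case, a promise whose expected total cost tends to zero removes the outbreaks that Theorem~\ref{thm:explosive} produces when $\Rm<1$. It requires no monitoring of behaviour. Like deposit insurance \cite{DD}, it works through expectations and is rarely paid.

\section{Proofs}\label{sec:proofs}

We say that a sequence of profiles is \emph{at least as risky as the $y$-rule} if, for every class and every $\delta>0$, the expected number of its members who ever choose a value more than $\delta$ below that of the $y$-rule is $o(N)$. \emph{At most as risky} is defined symmetrically. We use three lemmas, proved in Section~\ref{sec:general}.

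\begin{lemma}\label{lem:fluid}
For any profiles, $X_n\ge a_0-o_p(1)$. If the profiles are at least as risky as the $y$-rule, then uniformly in $k\le\tau$,
\[
I_k/N\ge x_k\big(x_k-f(x_k,y)\big)-o_p(1).
\]
If they are at most as risky, the reverse inequality holds with $+o_p(1)$.
\end{lemma}

\begin{lemma}\label{lem:player}
Fix profiles $\sigma_n$, a class $(t,d)$ and $y\in(0,1]$. Let an individual $i$ of this class use any strategy while the others follow $\sigma_n$, and write $\EE'$ for the resulting expectation. Let $\kappa\ge k_0$ be a stopping time, where $k_0=k_0(n)$ is deterministic. On the event $E$ that $\kappa\le\tau$ and $i$ is susceptible after step $\kappa$, let $j$ be her number of free half-edges, let $V=V_{t,j}(y/x_\kappa)$, and let $w$ be her expected later cost given $\cF_\kappa$. Uniformly in $i$, her strategy and $\kappa$:
\begin{itemize}
\item[(a)] If $\PP(\tau\ge k_0,\,X_n>y')\to0$ under $\sigma_n$ for all $y'>y$, then $\EE'[(V-w)_+\ind_E]\to0$.
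\item[(b)] If $X_n\ge y-o_p(1)$ under $\sigma_n$, and $i$ follows the $y$-rule after $\kappa$, then $\EE'[(w-V)_+\ind_E]\to0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:start}
Let $p_I=0$.
\begin{itemize}
\item[(a)] Suppose that $\rho(y)>1$ and that almost surely every choice is at least that of the $y$-rule. Then $\liminf\PP(\tau>\delta N)>0$ for some $\delta>0$. This probability tends to one if $I_0\to\infty$.
\item[(b)] Suppose that $\Rm<1$ and play is myopic. Then $\tau=o_p(N)$, and the number $Z$ of exposures that are not first exposures satisfies $\EE Z=o(\EE\tau)$. If $\cT$ is finite and the degrees and $I_0$ are bounded, then $\EE Z=O(1/N)$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step turns a bound on the outcome into a bound on behaviour.

\begin{lemma}\label{lem:sandwich}
Let $\sum_ir_i=o(N)$. If $X_n\le y+o_p(1)$, the profiles are at least as risky as the $y$-rule. If $X_n\ge y-o_p(1)$, they are at most as risky.
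\end{lemma}

\begin{proof}
Fix a class and $\delta>0$, and drop the index $t$. By compactness and strict convexity there is $\gamma>0$ such that $c(q)+qD\ge H(D)+\gamma$ whenever $|q-Q(D)|\ge\delta$. Let $\kappa$ be the first exposure at which individual $i$ violates the desired inequality by more than $\delta$. She can recognise it from her signal. Let $q$ be her choice there, $V=V_j(y/x_\kappa)$, and $\hat q=Q(\ell-V)$. Let $w$ be her expected later cost, given the full history and given that she escapes.

In the first case $q<\hat q-\delta$. Let her play $\hat q$ at $\kappa$ and change nothing else. Since the history does not record choices, $w$ is unchanged. Her conditional saving is
\[
c(q)-c(\hat q)+(q-\hat q)(\ell-w)\ge\gamma-(V-w)_+ .
\]

In the second case $q>\hat q+\delta$. Define $w'$ like $w$, but for a switch to the $y$-rule after $\kappa$. Let her play $\hat q$. If she escapes, let her keep her original strategy with probability $(1-q)/(1-\hat q)$, and switch to the $y$-rule otherwise. Her conditional cost becomes $c(\hat q)+\hat q\ell+(1-q)w+(q-\hat q)w'$. The unknown quantity $w$ cancels, and her saving is
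\[
c(q)-c(\hat q)+(q-\hat q)(\ell-w')\ge\gamma-(w'-V)_+ .
\]

A randomised deviation saves at most $r_i$ in expectation. She escapes at $\kappa$ with probability at least $1-\bar q$, so Lemma~\ref{lem:player} with $k_0=0$ shows that the error terms have expectation $o(1)$. Hence $r_i\ge\gamma\PP(\kappa<\infty)-o(1)$ uniformly in the class. Summing over the class proves the lemma.
\end{proof}

\emph{Part (i).} Pass to a subsequence along which $X_n$ converges in law. Let $y_-\le y_+$ be the extreme points of the support of the limit. Lemma~\ref{lem:fluid} gives $y_-\ge a_0>0$. By Lemma~\ref{lem:sandwich}, the profiles are at most as risky as the $y_-$-rule and at least as risky as the $y_+$-rule.

The epidemic passes any level $x>y_-$ with probability bounded away from zero, and $I_k\ge0$ there. The upper bound of Lemma~\ref{lem:fluid} gives $f(x,y_-)\le x$. Hence $y_-\ge\underline x$. At $k=\tau$ the lower bound gives $f(x,y_+)\ge x$ on the support of the limit. In particular $f(y_+,y_+)\ge y_+$. Since $f(1,1)\le1$, it follows that $y_+\le\overline x$.

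\emph{Part (ii).} We first show that $f(x,y)>x$ for $x<y$. The rule is continuous in the level, so each $\varphi_{t,d}(\cdot,y)$ is continuously differentiable on $(0,1)$. Since $f(x,y)\le x$ to the right of $y$, Fatou's lemma gives $\sum p_{t,d}\,\partial_x\varphi_{t,d}(y,y)\le1$. For $x\le y$,
\[
\varphi_{t,d}(x,y)=\EE\big[S\,(1-q_t^*+q_t^*x/y)^J\big],
\]
where $S$ is the product in \eqref{eq:f} over $\xi_l>y$, and $J$ is the number of $\xi_l$ below $y$. This is a convex polynomial on $[0,y]$, so $f(x,y)\ge x$ there. Equality at some $x<y$ would make all these polynomials with $p_{t,d}>0$ affine, with total slope one. Then $f(0,y)=0$, which is false.

Both bounds of Lemma~\ref{lem:fluid} apply to the $y$-rule. As $I_k\ge0$, we get $X_n\ge y-o_p(1)$. As $I_\tau=0$, the distance from $X_n$ to $\{y,1\}$ tends to zero. If $p_I>0$, the bound $\tau\ge I_0/2$ excludes the value $1$. If $p_I=0$, Lemma~\ref{lem:start}(a) gives the stated probabilities. In both cases $\EE\tau$ is of order $N$.

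It remains to bound the regret. Fix $i$ of class $(t,d)$ and a small $\delta>0$, and put $\kappa=k_0=\lfloor\delta N\rfloor$. Both hypotheses of Lemma~\ref{lem:player} on $\sigma_n$ hold. Let $E_0$ be the event that $\tau\ge\kappa$ and $i$ is not exposed in the first $\kappa$ steps. Its probability does not depend on her strategy. So any strategy costs at least
\[
\PP(E_0)V_{t,d}(y/x_\kappa)-o(1).
\]
Under the $y$-rule each exposure costs at most $L$ in expectation, and she is exposed in the first $\kappa$ steps with probability $O(d\delta)$. So the rule costs at most $\PP(E_0)V_{t,d}(y/x_\kappa)+O(d^2L\delta)+o(1)$. Thus $r_i\to0$ uniformly in each class. Also $r_i\le d_iL$, and $(C)$ gives $\sum_ir_i=o(N)$. \qed

\subsection{Proof of Theorem~\ref{thm:thresholds} and Proposition~\ref{prop:insurance}}

(i) For $y=1$ we have $V=0$, so the first deviation in Lemma~\ref{lem:sandwich} saves at least $\gamma$ with no error term. In a Nash equilibrium every choice is therefore at least $q_t^*$ almost surely. Apply Lemma~\ref{lem:start}(a), noting that $\rho(1)=\Rm$.

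(ii) The probability that $i$ is ever exposed does not depend on her strategy, and her first exposure costs at least $H_t^*$. Under myopic play each exposure costs exactly $H_t^*$ in expectation. Hence $\sum_ir_i\le L\,\EE Z$, and Lemma~\ref{lem:start}(b) applies.

(iii) If $\Rf<1$ then $\underline x=1$, and Theorem~\ref{thm:main}(i) applies.

(iv) Choose $y_0<1$ for which the infimum in the definition of $\Rf$ exceeds one. Let $y$ be the largest solution of $f(y,y)=y$ below $y_0$. Then $f(x,y)\le f(x,x)<x$ for $y<x\le y_0$, and $f(x,y)\le f(x,y_0)<x$ for $y_0\le x<1$. By the monotonicity of $V$, every choice in \eqref{eq:f} is at most $q^y_{t,d-1}(1)$. A union bound gives $1-f(x,y)\le\rho(y)(1-x)$, so $\rho(y)>1$. Theorem~\ref{thm:main}(ii) applies.

With the payments of Proposition~\ref{prop:insurance}, the expected net cost of $i$ is
\[
H_t^*\,\PP(i\text{ is exposed})+\EE\sum_{\text{exposures of }i}\big(c_t(q)+q\ell_t-H_t^*\big).
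\]
She cannot affect the first term. Each summand is nonnegative and vanishes only at $q=q_t^*$. The remaining claims follow from Lemma~\ref{lem:start}(b). \qed

\subsection{Proof of Proposition~\ref{prop:unique}}

We define choices and expected further costs $W_i(s)\in[0,\ell_{t_i}]$ by induction on the number of free half-edges in the state $s$. Put $W_i(s)=0$ if there is no infectious half-edge. An exposed individual $i$ chooses
\begin{equation}\label{eq:markov}
Q_{t_i}\big(\ell_{t_i}-W_i(s^0)\big),
\end{equation}
where $s^0$ is the state that results if she escapes. This is a Nash equilibrium by dynamic programming.

Now take any Nash equilibrium, and suppose that all choices after step $k$ agree with \eqref{eq:markov} almost surely. Let $i$ be exposed at step $k$. Escape has positive probability, so her expected cost after it is $W_i(s^0)$. This remains true if she changes only her present choice. By strict convexity that choice is \eqref{eq:markov} almost surely. Backward induction on $k\le N/2$ completes the proof. \qed

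\subsection{Proof of Theorem~\ref{thm:explosive}}

In this subsection and the next, the class of a susceptible refers to her current number of free half-edges. Fix steps $k_1<k_2$ with $k_2-k_1\ge aN$, where $0<a\le1$. For a state $s$ let $\pi(s)$ be the equilibrium probability that $\tau\ge k_2$, starting from $s$. Fix $\varepsilon\in(0,1/2]$ and assume:
\begin{itemize}
\item[$(P)$] From every state reachable in at most $k_1$ steps, the next partner is infectious with probability at most $\varepsilon$. It is a susceptible of class $(t,d)$ with probability at least $(1-\varepsilon)p^\circ_{t,d}$.
\end{itemize}
For $b\in[0,1]$ we define a random variable $Y(b)$. Each class with $d\ge2$ contributes the probability
\[
(1-\varepsilon)\,p^\circ_{t,d}\,Q_t\big(\ell_t-aH_t^*b/2\big)
\]
to the value $d-2$. The value $-2$ has probability $\varepsilon$, and the remaining mass is at $-1$.

\begin{lemma}\label{lem:front}
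Assume $(P)$. Let $v>0$, and let $g:\RR\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$, with
\begin{equation}\label{eq:sub}
g(z)\le\EE\,g\Big(z-v+Y\big(g(z-v-1)\big)\Big)\qquad\text{for all }z>0 .
\end{equation}
If $\pi\ge g(I_k-vk)$ at all reachable states with $k=k_1$, then the same holds for every $k\le k_1$.
\end{lemma}

\begin{proof}
Consider a state $s$ at a step at most $k_1$, and a susceptible $i$ of type $t$ with a free half-edge. Let $u$ be the probability that she is exposed later. For $k_1\le m<k_2$, the event that $\tau>m$ and she has had no further exposure by step $m$ has probability at least $\pi(s)-u$. On this event she is exposed at step $m+1$ with probability at least $1/N$. Summing over $m$ gives $u\ge a(\pi(s)-u)$. An exposure costs at least $H_t^*$, so
\begin{equation}\label{eq:belief}
W_i(s)\ge H_t^*u\ge aH_t^*\pi(s)/2 .
\end{equation}

Suppose that the claim holds at step $k+1$, and let $z=I_k-vk$. There is nothing to prove if $z\le0$. Otherwise the epidemic is still running. If a susceptible is exposed, her escape state has $I_k-1$ infectious half-edges, so $\pi(s^0)\ge g(z-v-1)$. By \eqref{eq:markov}, \eqref{eq:belief} and $(P)$, the increment $I_{k+1}-I_k$ stochastically dominates $Y(g(z-v-1))$. The Markov property, the induction hypothesis and \eqref{eq:sub} now give $\pi\ge g(z)$.
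\end{proof}

We take $a=(1-y^2)/4$, $k_2=\min\{k:x_k\le y\}$ and $k_1=\lfloor\delta N\rfloor$. The constant $\delta\le a$ will be chosen last.

\emph{Step 1: any positive belief raises the drift.} We have
\[
\EE Y(b)=-2\varepsilon+(1-\varepsilon)(R_b-1),\qquad
R_b=\sum_{t,d}(d-1)p^\circ_{t,d}\,Q_t\big(\ell_t-aH_t^*b/2\big),
\]
and $R_b\ge R_0=1$. Suppose that $R_b=1$ for some $b>0$. Then $Q_t$ is constant on $[\ell_t-aH_t^*b/2,\ell_t]$ for all classes with $p^\circ_{t,d}>0$ and $d\ge2$. By \eqref{eq:Vbound}, the $x$-rule is myopic for these classes when $K(1-x)\le ab/2$. A union bound then gives $1-f_{p^\circ}(x,x)\le1-x$, contrary to \eqref{eq:jump}. So $R_b>1$ for all $b>0$.

\emph{Step 2: a solution of \eqref{eq:sub}.} Let
\[
\psi(z)=\frac1{1+7e^{-\theta z}},\qquad g(z)=\frac12\Big(\psi(z)-\frac18\Big)_+ .
\]
Then $g\le1/2$, and $g(z)>0$ exactly when $z>0$. Take $v\le1$, $M=K+3$ and $\theta\le\min\{1/8,1/M\}$. Put $\Lambda=Y(g(z-v-1))-v$. Then $|\Lambda|\le M$. Also $\EE\Lambda^2\ge1-\bar q$, because $\PP(Y\le-1)\ge1-\bar q$. We have $\psi''=\theta(1-2\psi)\psi'$, $|\psi'''|\le\theta^2\psi'$ and $\psi'(z+w)\le e^{\theta|w|}\psi'(z)$. Taylor's formula gives
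\[
\frac{\EE\psi(z+\Lambda)-\psi(z)}{\psi'(z)}\ge\EE\Lambda+\frac\theta2\big(1-2\psi(z)\big)\EE\Lambda^2-\theta^2M^3 .
\]
If $\psi(z)\le1/4$, the right side is at least
\[
\theta(1-\bar q)/4-\theta^2M^3-2\varepsilon-v .
\]
If $\psi(z)>1/4$, then $\psi(z-v-1)\ge3/16$ because $\psi'\le\theta/4$. So $g(z-v-1)\ge1/32$, and the right side is at least
\[
(R_{1/32}-1)/2-\theta M^2/2-\theta^2M^3-2\varepsilon-v .
\]
Choose first $\theta$, and then $\varepsilon$ and $v$, so that both expressions are positive. For $z>0$ we obtain $\EE g(z+\Lambda)\ge(\EE\psi(z+\Lambda)-1/8)/2\ge g(z)$, which is \eqref{eq:sub}. The speed $v$ does not depend on $\delta$.

\emph{Step 3: the start of the induction.} Set $\eta=\delta$. A state reachable within $k_1$ steps is the initial state of a game of the same kind. Let $p'$ be its vector of fractions of free half-edges. For large $n$ we have $\|p'-p^\circ\|_1\le C\delta$, where $C$ depends only on $K$. Hence $(P)$ holds if $\delta$ is small.

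Take any sequence of states at step $k_1$ with $I_{k_1}>vk_1$, and any limit point $p'$ of their vectors. Then $p'_I\ge v\delta$. From \eqref{eq:f},
\[
x-f_{p'}(x,x)=p'_I-(1-x)+\sum_{t,d}p'_{t,d}\big(1-\varphi_{t,d}(x,x)\big),
\]
and $0\le1-\varphi_{t,d}(x,x)\le K(1-x)$. Therefore
\[
x-f_{p'}(x,x)\ge v\delta-CK\delta(1-x)+\big(x-f_{p^\circ}(x,x)\big).
\]
Let $x\in[y,1]$. If $1-x\le v/(2CK)$, the right side is at least $v\delta/2$. For the other $x$, the last term is bounded below by a positive constant independent of $\delta$, by \eqref{eq:jump}. For small $\delta$ the right side is thus positive on all of $[y,1]$, and $\overline x(p')<y$.

Apply Theorem~\ref{thm:main}(i) to the continuation game. Its final immunity $X'$ is at most $y$ with probability tending to one, and $X_n=x_{k_1}X'\le X'$. Hence $\pi\to1$, uniformly over the states at step $k_1$ with $I_{k_1}>vk_1$. As $g\le1/2$, Lemma~\ref{lem:front} applies for large $n$. It gives
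\[
\PP(X_n\le y)\ge g(I_0)\ge g(1)>0 .
\]

Suppose now that $I_0\to\infty$. While $k<k_1$ and $\psi(I_k-vk)>1/4$, the increments of $I_k-vk$ dominate independent copies of $Y(1/32)-v$, which have positive mean. So $I_{k_1}>vk_1$ with probability tending to one, and then $\pi\to1$.

\emph{Step 4: the criterion \eqref{eq:Delta}.} Fix a class and drop $t$. Put $m=d-1$, $q=q^*$ and $s=1-x$. By \eqref{eq:V}, $V_j(z)=jH^*(1-z)+O((1-z)^2)$. Separating infection at the first exposure from infection at a later one, we get
\begin{align*}
1-\varphi_d(x,x)&=\int_x^1mw^{m-1}\big(q+\chi mH^*(w-x)\big)\,dw+\binom m2q(1-q)s^2+o(s^2)\\
&=mqs+\tfrac12m\big(m\chi H^*-(m-1)q^2\big)s^2+o(s^2).
\end{align*}
Since $\Rm(p^\circ)=1$, summation gives $x-f_{p^\circ}(x,x)=\Delta s^2/2+o(s^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

Let $q_1=9/10$. For a small $\gamma>0$ take $A=[q_0,q_1]$ and
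\[
c(q)=(1-\gamma)(q_1-q)+\frac{\gamma(q_1-q)^2}{2(q_1-q_0)} .
\]
Then $Q(D)=q_0$ for $D\ge1$, and $Q(D)=q_1$ for $D\le1-\gamma$.

(i) Let $q_0=r/2$ and $\ell=1$, so that $\Rm=r$ and $H^*\ge q_0$. We use Lemma~\ref{lem:front}, whose proof does not require $\Rm(p^\circ)=1$, with $p^\circ=p$, $\varepsilon=1/10$ and $v=1/4$. Choose $\delta$ so small that $(P)$ holds with $k_1=\lfloor\delta N\rfloor$. Put $k_2=k_1+\lceil vk_1/2\rceil$ and $a=\delta/10$. Each step uses at most two infectious half-edges, so $\pi=1$ when $I_{k_1}>vk_1$.

Consider the walk that moves from $z$ by $-2-v$ with probability $\varepsilon$, by $1-v$ with probability $(1-\varepsilon)q(z)$, and by $-1-v$ otherwise. Here $q(z)=q_0$ for $z\le1+v$, and $q(z)=q_1$ for $z>1+v$. Let $g(z)$ be the probability that the walk started at $z$ is always positive. The walk preserves order under the obvious coupling, so $g$ is nondecreasing. Two upward steps take any $z>0$ above $1+v$, where the drift is $0.27$. Hence $g_0=\inf_{z>0}g(z)>0$, and $g_0$ does not depend on $\gamma$.

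If $\gamma\le aq_0g_0/2$, the first-step equation for $g$ implies \eqref{eq:sub}. Lemma~\ref{lem:front} gives $\PP(\tau\ge k_2)\ge g_0$.

(ii) Let $q_0=0$ and $\ell=1+\gamma$. Consider the states reached with no new infection. If everybody chooses $0$ from then on, at most three steps remain, and each further cost is $O(1/N)<\gamma$. By \eqref{eq:markov} and induction on the number of infectious half-edges, everybody does choose $0$.

On the other hand, $H^*\ge(1-\gamma)q_1$, and $V_j(z)\ge H^*(1-z)$ for $j\ge1$. For such $j$, the $\frac12$-rule prescribes $q_1$ at all levels above $\frac12+O(\gamma)$. As $\gamma\to0$, uniformly on $[\frac12,1)$,
\[
\frac{1-f(x,\frac12)}{1-x}\to q_1\big(2-q_1(1-x)\big)\ge1.395 .
\]
So $\Rf>1$ for small $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

Put $m=d-1\ge2$ and $q=q^*>1/m$. The hypothesis of (ii) says that $mH^*>(m-1)q^2$. This is \eqref{eq:Delta} at $\nu=\nu_c$, so (ii) follows from Theorem~\ref{thm:explosive}.

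Assume now that $mH^*\le(m-1)q^2$. We prove the global inequality
\begin{equation}\label{eq:global}
1-\varphi_d(y,y)<mq(1-y),\qquad 0<y<1 .
\end{equation}
Since $\varphi_d>0$, we may assume that $mq(1-y)<1$. Let $w(x)=(1-y/x)_+$. With the variables of \eqref{eq:f}, put $w_l=w(\xi_l)$ and $v_l=V_{m+1-l}(y/\xi_l)$. The $l$-th choice is $q+v_l$. Let $S_l=\prod_{i<l}(1-q-v_i)$. All sums below run over the $l$ with $\xi_l>y$. We have
\[
1-\varphi_d(y,y)=\EE\sum_lS_l(q+v_l),\qquad m(1-y)=\EE\sum_lS_l+\EE\sum_l(1-S_l).
\]
Now $1-S_l=\sum_{i<l}S_i(q+v_i)$. Given $\xi_1,\dots,\xi_i$, the expected number of $l>i$ with $\xi_l>y$ is $(m-i)w_i$. Hence
\[
mq(1-y)-\big(1-\varphi_d(y,y)\big)=\EE\sum_lS_l\Big[q^2(m-l)w_l-v_l\big(1-q(m-l)w_l\big)\Big].
\]
Here $0<1-q(m-l)w_l\le1$. By \eqref{eq:Vbound} and our assumption,
\[
v_l\le q^2(m-1)(m+1-l)w_l/m .
\]
So the bracket is at least $q^3(m-1)^2w_1^2$ for $l=1$, and at least $-q^2(l-1)w_l/m$ for $l\ge2$. We have $S_1=1$ and $0\le S_l\le1$. Counting ordered pairs of the uniform variables gives
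\[
\EE\sum_l(l-1)w_l=m(m-1)\int_y^1(1-x)w(x)\,dx .
\]
Since $\xi_1$ dominates the larger of two uniform variables, and $q(m-1)\ge1/2$,
\[
q(m-1)\,\EE w_1^2\ge\int_y^1xw(x)^2\,dx=\int_y^1(x-y)w(x)\,dx .
\]
Combining these estimates,
\[
mq(1-y)-\big(1-\varphi_d(y,y)\big)\ge q^2(m-1)\int_y^1(2x-1-y)\,w(x)\,dx .
\]
The integral is positive, because $w$ is strictly increasing on $[y,1]$ and $2x-1-y$ is odd about the midpoint of that interval. This proves \eqref{eq:global}.

For $\nu\ge\nu_c$ and $y<1$ we get
\[
y-f(y,y)=(1-\nu)\big(1-\varphi_d(y,y)\big)-(1-y)<(\Rm-1)(1-y)\le0 .
\]
So $\underline x=1$, and Theorem~\ref{thm:main}(i) gives containment. As $\nu\uparrow\nu_c$, every limit point of $\underline x$ is a positive fixed point for $\nu=\nu_c$, and therefore equals $1$. \qed

\section{Estimates for general strategy profiles}\label{sec:general}

\subsection{Fluid bounds: proof of Lemma~\ref{lem:fluid}}

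Give the half-edges independent uniform marks in $(0,1)$, which the players do not see. Pair each chosen infectious half-edge with the other free half-edge of largest mark. Let $U_k$ be this mark at step $k$, with $U_0=1$, and continue the pairing arbitrarily after $\tau$. Given the past, the marks of the free half-edges are independent and uniform on $(0,U_k)$. So the process has the right law.

The variables $-\log(U_k/U_{k-1})$ are independent exponentials with rates $N-2k+1$. As long as $x_k$ is bounded below, $-\log U_k$ has mean $-\log x_k+O(1/N)$ and variance $O(1/N)$. Kolmogorov's inequality and monotonicity give $\max_k|U_k-x_k|\to0$ in probability.

Give each initially susceptible individual independent uniform variables $\zeta_1,\zeta_2,\dots$, and infect her at her $l$-th exposure if $\zeta_l$ is at most her choice. If her marks are $\xi_1>\dots>\xi_d$, this exposure occurs, if at all, at the step with $U_k=\xi_l$. For $k\le\tau$, a half-edge of a removed or still susceptible individual is free exactly when its mark is below $U_k$. In particular the removed individuals have $Np_Rx_k+o_p(N)$ free half-edges, uniformly in $k\le\tau$.

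Fix a class and $\delta>0$. Let $S^\pm(u)$ be the sum over its members of
\[
\#\{l:\xi_l<u\}\cdot\ind\big\{\zeta_l>q^y_{t,d-l}(\xi_l)\pm2\delta\ \text{ for all $l$ with }\xi_l\ge u\big\}.
\]
The summands are independent and identically distributed, and each is a difference of two bounded monotone functions of $u$. Singling out one half-edge with mark below $u$ shows that their mean is $du\,\varphi_{t,d}(u,y)+O(d^2\delta)$. The Glivenko--Cantelli argument gives, uniformly in $u$,
\[
S^\pm(u)/N=p_{t,d}\,u\,\varphi_{t,d}(u,y)+O(d\delta)+o_p(1).
\]

The rule is uniformly continuous in the level. If the profiles are at least as risky as the $y$-rule, the still susceptible members of the class therefore have at most $S^-(U_k)+o_p(N)$ free half-edges. If the profiles are at most as risky, they have at least $S^+(U_k)-o_p(N)$. Let $\delta\to0$ and sum over classes. By $(C)$, the classes outside a large finite set hold an arbitrarily small fraction of the half-edges. Subtracting from the total of $Nx_k^2$ free half-edges gives the two inequalities.

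For arbitrary profiles, the individuals with $\zeta_1,\dots,\zeta_d>\bar q$ are never infected. Counting their free half-edges gives $x_k^2\ge a_0x_k-o_p(1)$ for all $k\le\tau$. Since $x_k$ decreases from $1$ in steps that tend to zero, $X_n\ge a_0-o_p(1)$. \qed

\subsection{Continuation costs: proof of Lemma~\ref{lem:player}}

Drop the index $t$. The substitution $u=z/w$ in \eqref{eq:V} shows that $V_j$ is continuously differentiable on $(0,1]$, with
\begin{equation}\label{eq:ode}
zV_j'(z)=-j\big(B(V_{j-1}(z))-V_j(z)\big).
\end{equation}
Let $k_y=\max\{k:x_k\ge y\}$. Let $M_k$ be the cost paid by $i$ up to step $k$, plus $V_j(y/x_k)$ if she is then susceptible with $j$ free half-edges.

Suppose that $k<\tau\wedge k_y$ and that she is susceptible. She is exposed at the next step with probability $j/(N-2k-1)$, and
\[
\log(x_k/x_{k+1})=1/(N-2k-1)+O(N^{-2}).
\]
If she is exposed, the term $V_j$ is replaced in expectation by $c(q)+q\ell+(1-q)V_{j-1}$. This is at least $B(V_{j-1})$, with equality under the $y$-rule. By \eqref{eq:ode}, the drift of $M_k$ is at least $-o(1/N)$, and it is $o(1/N)$ under the $y$-rule. The errors depend only on the class, $y$ and $N$.

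Sum from $\kappa$ to $\tau\wedge k_y$, and note that $V_j(y/x_{k_y})=O(1/N)$. On $E$ we obtain
\begin{equation}\label{eq:lower}
w\ge V-L\,\PP'(\tau<k_y,\ i\text{ is never infected}\mid\cF_\kappa)-o(1).
\end{equation}
If she follows the $y$-rule after $\kappa$, we also obtain
\begin{equation}\label{eq:upper}
w\le V+dL\,\PP'(i\text{ is exposed after step }k_y\mid\cF_\kappa)+o(1).
\end{equation}
Both remain true when $\kappa>k_y$, since then $V=0$.

We must still rule out that $i$ changes the course of the epidemic. On histories in which she remains susceptible, the density of $\PP'$ with respect to the law $\PP$ under $\sigma_n$ is a product of at most $d$ factors $(1-q')/(1-q)$. It is thus at most $C_d=(1-\bar q)^{-d}$.

Part (a) is trivial for $y=1$. Otherwise use \eqref{eq:lower} with $y'\in(y,1)$ in place of $y$. The expectation of the error on $E$ is at most $LC_d\PP(\tau\ge k_0,\,X_n>y')+o(1)\to0$. Then let $y'\downarrow y$, noting that $V_j(y'/x)\to V_j(y/x)$ uniformly in $x$.

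For (b), let $0<y'<y$. An exposure after step $k_y$ either occurs by step $k_{y'}$, or requires that the epidemic pass $k_{y'}$ while $i$ is susceptible. Its probability is at most
\[
d\log(y/y')+C_d\,\PP(X_n<y')+o(1).
\]
Insert this in \eqref{eq:upper}, let $n\to\infty$, and then let $y'\uparrow y$. \qed

\subsection{The initial phase: proof of Lemma~\ref{lem:start}}

Let $e(\delta)$ be the upper limit of the fraction of half-edges held by the $\lceil\delta N\rceil$ initial susceptibles of largest degree. For every $K$ we have $e(\delta)\le K\delta+\sum_{t,\,d>K}p_{t,d}$. So $e(\delta)\to0$ as $\delta\to0$.

(a) During the first $\delta N$ steps, $I_k\le(e(\delta)+o(1))N$. The members of class $(t,d)$ who have never been exposed hold at least $(p_{t,d}-d\delta-o(1))N$ half-edges. Choose finitely many classes whose contribution to $\rho(y)$ exceeds one. For small $\delta$, continuity of the rule shows that the increments of $I_k$ dominate those of a random walk with bounded steps and positive mean, up to step $\tau\wedge\delta N$. Such a walk never falls below its starting point with positive probability. It stays positive with probability tending to one as its starting point tends to infinity.

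(b) Put $b=(1-\Rm)/3$, and let $\delta$ be so small that $\Rm/(1-2\delta)<1-2b$. Choose a finite set $F$ of classes such that the other classes have total mass less than $b\delta/2$. Let $G_k=d-1$ if step $k$ infects an individual whose initial class is $(t,d)\in F$, and $G_k=0$ otherwise. For large $n$ and $k\le\tau\wedge\delta N$,
\[
I_k\le I_0+b\delta N/2+\sum_{l\le k}(G_l-1),\qquad \EE[G_k\mid\cF_{k-1}]\le1-2b .
\]
The $G_k$ are bounded and $I_0=o(N)$. Azuma's inequality gives $\PP(\tau>\delta N)\le e^{-b'N}$ for some $b'=b'(\delta)>0$. Hence $\tau=o_p(N)$.

Each of the first $\delta N$ steps is a repeated exposure with conditional probability at most $(e(\delta)+o(1))/(1-2\delta)$. Therefore
\[
\EE Z\le\frac{e(\delta)+o(1)}{1-2\delta}\,\EE\tau+Ne^{-b'N}.
\]
Since $\tau\ge1$ and $\delta$ is arbitrary, $\EE Z=o(\EE\tau)$.

In the bounded case, let $F$ contain all classes, so that the term $b\delta N/2$ is absent. Azuma's inequality then gives an exponential tail for $\tau$ up to $\delta N$, and $\EE\tau^2=O(1)$. Step $k\le\delta N$ is a repeated exposure with conditional probability $O(k/N)$. Thus $\EE Z=O(1/N)$. \qed

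\section{Conclusion}\label{sec:conclusion}

When individuals protect themselves contact by contact and look ahead, a reproduction number computed from isolated exposures need not give the epidemic threshold. Under the condition of Theorem~\ref{thm:explosive}, it fails in the only equilibrium of the finite game with public information. For regular graphs with quadratic costs we have determined exactly when it fails. Compensation for repeated exposures makes it valid again.

Several questions remain. We have not located the threshold of the exact equilibrium in the explosive case. We have not decided what that equilibrium does at a critical population where $f(x,x)>x$ near $1$ but $\underline x<1$. Theorem~\ref{thm:explosive} is proved only for bounded degrees and finitely many types. Finally, a loss that grows with the size of the epidemic, as in \cite{AM}, would work against fatalism, and our monotonicity arguments do not cover it.

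\end{document}
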